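# NONLINEAR $N$-TERM APPROXIMATION BY REFINABLE FUNCTIONS ON INDEPENDENT GRIDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Bernstein inequality with the exact exponent is proved for a union of finitely many refinable libraries whose grids have the same anisotropy and are pairwise arithmetically independent. The generators must have linearly independent translates and reproduce enough polynomials, and all but one must be spline-free. Equally spaced rotations of a planar Daubechies basis are an example. It follows that, below the polynomial order, the $N$-term approximation spaces of the union in $L_q$, $q<\infty$, are the sums of those of the separate libraries. The proof rests on a rigidity theorem of Cobham type.

## §1. INTRODUCTION

A function with singularities of several kinds is rarely sparse in any one multiscale system. The usual remedy is to take the $N$ terms of the approximant from several systems at once, for instance from wavelet bases with different orientations or dilation factors. Direct theorems for such a union follow at once from those for its parts. Inverse theorems do not, because terms from different systems may almost cancel and leave a function of a new kind. Describing the approximation spaces of redundant systems is a basic problem of nonlinear approximation (see [D, §8]).

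Brudnyĭ [Br] studied the library $\{\varphi(A^jx-k)\}$ of one refinable function with a matrix dilation. For stable colorable $\varphi$ he proved the direct theorem in terms of the space $B_p^s(\varphi)$ of functions with an $\ell_p$-sparse expansion. He conjectured that this is a Besov space, and he pointed out that different singularities call for different libraries. This raises two questions about libraries $\mathcal L_1,\dots,\mathcal L_m$ on different grids. Which functions are well approximated from their union $\mathcal L$? Which are well approximated from each of them?

We answer both questions for grids that have the same anisotropy and are pairwise *independent*, such as the dyadic and triadic grids, or the dyadic grid and its rotation by $\pi/4$. The generators are assumed to have linearly independent translates and to reproduce the polynomials required by the smoothness $s$. All but one of them must be *spline-free*, as the Daubechies functions of order at least two are. Under these assumptions every $N$-term combination $f$ of elements of $\mathcal L$ satisfies

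$$\|f\|_{B_p^s(\mathcal L_1)+\dots+B_p^s(\mathcal L_m)}\le CN^{s/n}\|f\|_q,\qquad \frac sn=\frac1p-\frac1q. \tag{1.1}$$

Here $0<p<q\le\infty$, and $p\le1$ if $q=\infty$. For $q<\infty$ it follows that a function is approximated from $\mathcal L$ at the rate $N^{-s/n}$ if and only if it is a sum of functions approximated at this rate from the separate libraries. Moreover, any two of the spaces $B_p^s(\mathcal L_i)$ intersect exactly in the Besov space, however rough the generators are. So the identity conjectured in [Br], which can fail for one library, holds for the intersection of two. Examples show that neither independence nor the condition on splines can simply be omitted from (1.1).

For one dyadic library, Bernstein inequalities are due to DeVore, Jawerth and Popov [DJP], DeVore, Petrushev and Yu [DPY], and Jia [J]. They were applied in [BGN] to redundant frames built on a single multiresolution. Unions of univariate spline libraries fall under Petrushev's theorem on free knots [P]. Gribonval and Nielsen treated blockwise incoherent dictionaries, with twice the exponent in (1.1), and dictionaries with a restricted isometry property. They also showed that arbitrarily small perturbations can destroy a Bernstein inequality [GN1, GN2]. Our libraries have no common multiresolution, and they are highly coherent, since they all reproduce polynomials. To our knowledge, no matching inverse theorem was known even for a Daubechies basis together with one rotated copy on an independent grid.

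The main step shows that a local linear relation between independent libraries can involve only functions that are piecewise polynomial almost everywhere. This is an analog of Cobham's theorem on sequences automatic in two bases [C]. Univariate functions refinable for two dilations were studied in [SZ]. Describing a classical space by means of two grids is also a known idea; see [M] for BMO and [GSU] for the Haar system.

The definitions are collected in §2, and the results are stated in §3. §4 contains standard estimates. The rigidity theorem is proved in §5, inequality (1.1) in §6, and its consequences in §7. Counterexamples are given in §8, and spline-free functions are exhibited in §9.

## §2. PRELIMINARIES

**A. Libraries.** A *dilation* is an integer $(n\times n)$-matrix whose eigenvalues all have modulus greater than 1. A *refinable function* with dilation $B$ is a nonzero, bounded, compactly supported $\varphi:\mathbb R^n\to\mathbb R$ that is a finite linear combination of the functions $\varphi(Bx-k)$, $k\in\mathbb Z^n$. Relations between functions are understood almost everywhere.

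Let $S(\varphi)$ be the space of all sums $\sum_kc(k)\varphi(\cdot-k)$, with no growth condition on $c$. The translates of $\varphi$ are *linearly independent* if only $c=0$ gives the zero sum. We write $\mathcal P_r$ for the polynomials of degree less than $r$.

Throughout, $\varphi_1,\dots,\varphi_m$ are refinable functions with dilations $A_1,\dots,A_m$, and $G_ix=L_ix+y_i$ are invertible real affine maps. We set $S_i:=S(\varphi_i)$ and

$$\mathcal L_i:=\{\varphi_i(A_i^jG_ix-k):j\in\mathbb Z,\ k\in\mathbb Z^n\},\qquad \mathcal L:=\mathcal L_1\cup\dots\cup\mathcal L_m.$$

The pair $(A_i,G_i)$ is the *grid* of $\mathcal L_i$. The set of linear combinations of at most $N$ elements of $\mathcal L$ is denoted by $\mathcal L(N)$.

**B. Compatible and independent grids.** Let $A$ be a real matrix whose eigenvalues all have modulus greater than 1, and let $a:=|\det A|$. Put

$$\kappa_i:=\frac{\log a}{\log|\det A_i|},\qquad \tau_i(j):=\lfloor\kappa_ij\rfloor,\qquad M_{ij}:=A_i^{\tau_i(j)}L_iA^{-j}.$$

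**Definition 2.1.** The grids are *compatible* (with $A$) if the matrices $M_{ij}$, $j\in\mathbb Z$, are bounded.

Compatibility is assumed from now on. The numbers $|\det M_{ij}|$ are bounded away from zero, so the closure $\mathcal M$ of $\{(M_{1j},\dots,M_{mj}):j\in\mathbb Z\}$ is a compact set of tuples of invertible matrices. If every $A_i$ is *isotropic*, that is, diagonalizable over $\mathbb C$ with eigenvalues of equal modulus, then the grids are compatible with $A=2I$ for any choice of the $G_i$.

**Definition 2.2.** The grids with indices $i\ne l$ are *independent* if at least one of the following holds:

(I) $\lambda^u\ne\mu^v$ for all eigenvalues $\lambda$ of $A_i$ and $\mu$ of $A_l$ and all integers $u,v\ge1$;

(II) $A_i$ and $A_l$ are scalar matrices, and $L_i^T\mathbb Z^n\cap L_l^T\mathbb Z^n=\{0\}$.

If (II) holds and (I) fails, the two scalars are, up to sign, powers of one integer. In that case

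$$A_i^{\tau_i(j)}=c_jA_l^{\tau_l(j)},\quad\text{with $c_j$ in a finite set of nonzero rationals.} \tag{2.1}$$

**Example 2.3.** The dilations $2I$ and $3I$ give compatible independent grids. So do $\operatorname{diag}(2,4)$ and $\operatorname{diag}(3,9)$ if $L_1=L_2=I$. In the plane, take $A_i=2I$ and let $L_i$ be the rotation by $\pi i/(2m)$, $1\le i\le m$. These grids are pairwise independent, because the field $\mathbb Q(\sqrt{-1})$ contains only four roots of unity.

**C. Spline-free functions.** A function is *almost everywhere piecewise polynomial* on an open set $O$ if $O$ has an open subset of full measure on each component of which the function is a polynomial.

**Definition 2.4.** A refinable function $\varphi$ is *spline-free* if every $w\in S(\varphi)$ that is almost everywhere piecewise polynomial on a connected open set is a polynomial on that set.

A univariate refinable function with dilation 2 and linearly independent translates is either a spline or spline-free, and tensor products of univariate spline-free functions are spline-free (see §9).

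**D. Cells and function spaces.** We always assume that

$$0<p<q\le\infty,\qquad \frac sn=\frac1p-\frac1q,\qquad p\le1\ \text{ if }\ q=\infty.$$

By $L_\infty(\mathbb R^n)$ we mean the bounded functions that tend to zero at infinity. Let $\lambda_A$ be the least modulus of an eigenvalue of $A$, and let $r$ be the least integer with $\lambda_A^r>a^{s/n}$. For $A=2I$ this is the least integer greater than $s$.

Fix $\vartheta<1$ and a Euclidean norm on $\mathbb R^n$ such that

$$|A^{-1}x|\le\vartheta|x|,\qquad a^{s/n}\vartheta^r<1. \tag{2.2}$$

Put $U_R:=\{|x|<R\}$, and scale the norm so that $[0,1]^n\subset U_1$. The norms $|x|_j:=|A^jx|$ satisfy $|x|_j\le\vartheta|x|_{j+1}$.

A *cell* is a pair $Q=(j,k)\in\mathbb Z\times\mathbb Z^n$. Its level, center, volume and windows are

$$j_Q:=j,\qquad x_Q:=A^{-j}k,\qquad |Q|:=a^{-j},\qquad Q(R):=x_Q+A^{-j}U_R.$$

The windows $Q(1)$ of one level cover $\mathbb R^n$, and the windows $Q(R)$ of one level have bounded overlap.

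The spaces $V_{ij}:=\{w(A_i^{\tau_i(j)}G_i\,\cdot):w\in S_i\}$ increase with $j$. Let $V=(V_j)$ be one of the families $V_i=(V_{ij})_j$, or a constant family of polynomials. The local errors of $f$ are

$$e_Q(f;V):=|Q|^{1/q}\inf_{v\in V_{j_Q}}\Big(\frac1{|Q|}\int_{Q(R)}|f-v|^p\Big)^{1/p}, \tag{2.3}$$

with $R=2$ unless stated otherwise.

The *Besov space* $B_p^{s,A}$ consists of the $f\in L_q$ for which $\|f\|_{B_p^{s,A}}:=\|e(f;\mathcal P_r)\|_{\ell_p}$ is finite. By Whitney's inequality, this is the homogeneous version of the space defined by differences in [Br, §2D]. For $A=2I$ it is the classical space $\dot B^s_{pp}$.

The *normalized coefficients* of an expansion $f=\sum c_\psi\psi$, convergent in $L_q$, are the numbers $\hat c_\psi:=c_\psi\|\psi\|_q$. Following [Br], but with convergence in $L_q$ instead of $L_p$, we put

$$\|f\|_{B_p^s(\mathcal L_i)}:=\inf\Big\{\|\hat c\|_{\ell_p}:f=\sum_{\psi\in\mathcal L_i}c_\psi\psi\Big\}.$$

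The space $B_p^s(\mathcal L)$ is defined in the same way, and it is the sum of the spaces $B_p^s(\mathcal L_i)$.

Finally, let $\mathcal E_N(f)$ be the distance in $L_q$ from $f$ to $\mathcal L(N)$. For $0<\theta\le\infty$, the approximation space $\mathcal N_q^{s\theta}(\mathcal L)$ has the quasinorm $\|(2^{\nu s/n}\mathcal E_{2^\nu-1}(f))_{\nu\ge0}\|_{\ell_\theta}$. The same notation is used for other systems of functions. Constants $C$ depend only on the libraries, the exponents and the window radii.

## §3. FORMULATION OF THE MAIN RESULTS

We use the following assumptions:

(a) the grids are compatible and pairwise independent;

(b) at least $m-1$ of the functions $\varphi_i$ are spline-free;

(c) each $\varphi_i$ has linearly independent translates, and $\mathcal P_r\subset S_i$.

**Theorem 3.1.** *Assume* (a)–(c). *Then every $f\in\mathcal L(N)$ has an expansion in $\mathcal L$ whose normalized coefficients satisfy*

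$$\|\hat c\|_{\ell_t}\le C_tN^{\frac1t-\frac1q}\|f\|_q\quad\text{for all } p\le t<q. \tag{3.1}$$

*In particular, $\|f\|_{B_p^s(\mathcal L)}\le CN^{s/n}\|f\|_q$.*

**Corollary 3.2.** *Assume* (a)–(c), *and let $q<\infty$ and $0<\theta\le\infty$. Then, with equivalent quasinorms,*

$$\mathcal N_q^{s\theta}(\mathcal L)=\mathcal N_q^{s\theta}(\mathcal L_1)+\dots+\mathcal N_q^{s\theta}(\mathcal L_m).$$

*This space consists of the functions that have an expansion with $\hat c$ in the Lorentz space $\ell_{p\theta}$. For $\theta=p$ it equals $B_p^s(\mathcal L)$.*

**Corollary 3.3.** *Assume* (a)–(c), *and let $q=2$. Suppose that $\varphi_i$ is the scaling function of a compactly supported orthonormal wavelet basis. Let $\Psi_i$ be this basis, composed with $G_i$ and normalized. Then $f\in\mathcal N_2^{s\theta}(\Psi_1\cup\dots\cup\Psi_m)$ if and only if $f=f_1+\dots+f_m$, where the coefficients of $f_i$ in $\Psi_i$ belong to $\ell_{p\theta}$.*

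This applies, for example, to the $m$ rotations in Example 2.3 of the tensor product Daubechies basis with $d\ge2$ vanishing moments, for all $0<s<d$.

The next result shows that the decomposition of a function in $B_p^s(\mathcal L)$ is unique modulo the Besov space.

**Theorem 3.4.** *Assume* (a) *and* (b). *If $f_i\in B_p^s(\mathcal L_i)$ and $h:=\sum f_i\in B_p^{s,A}$, then*

$$\sum_i\|f_i\|_{B_p^{s,A}}\le C\Big(\|h\|_{B_p^{s,A}}+\sum_i\|f_i\|_{B_p^s(\mathcal L_i)}\Big). \tag{3.2}$$

*If* (c) *also holds, then $B_p^s(\mathcal L_i)\cap B_p^s(\mathcal L_l)=B_p^{s,A}$ for $i\ne l$.*

Both theorems depend on a rigidity statement in which the refinable functions are arbitrary.

**Theorem 3.5.** *Assume* (a). *Let $w_i\in S_i$, and let $\sum_iw_i\circ G_i$ be a polynomial on an open set $\Omega$. Then each $w_i\circ G_i$ is almost everywhere piecewise polynomial on $\Omega$.*

In particular, a function refinable for two isotropic dilations that satisfy (I) is almost everywhere piecewise polynomial.

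## §4. AUXILIARY RESULTS

The arguments of this section are standard (compare [DJP, D]). We include them because our grids are not nested.

**A. The direct estimate.** The *level* of $\psi=\varphi_i(A_i^{j'}G_i\cdot-k)$ is the least $j$ with $\tau_i(j)\ge j'$. Then $\psi\in V_{ij}$. By compatibility, we can assign to $\psi$ a cell $Q_\psi$ of this level so that

$$\operatorname{supp}\psi\subset Q_\psi(R_0),\qquad \|\psi\|_q\approx|Q_\psi|^{1/q}.$$

Here $R_0$ is fixed, and each cell is used a bounded number of times.

For a finite set $\Lambda$ of cells and $0<u<\infty$,

$$\int\Big(\sum_{Q\in\Lambda}|Q|^{-1/u}\mathbf 1_{Q(R)}\Big)^u\le C\,\#\Lambda, \tag{4.1}$$

because at each point the sum is at most a constant times its largest term. This is Temlyakov's argument [T].

**Proposition 4.1.** *Let $q<\infty$ and $\hat c\in\ell_{p\theta}$. Then $\sum c_\psi\psi$ converges absolutely almost everywhere and in $L_q$, and its sum has quasinorm at most $C\|\hat c\|_{\ell_{p\theta}}$ in $\mathcal N_q^{s\theta}(\mathcal L)$.*

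*Proof.* Order the terms by decreasing $|\hat c_\psi|$, and let $c^*$ be the rearranged sequence. By (4.1), the absolute values of the terms with numbers in $[2^\mu,2^{\mu+1})$ have a sum of $L_q$-norm at most $C2^{\mu/q}c^*_{2^\mu}$. With $q^*:=\min(1,q)$ this gives

$$\mathcal E_{2^\nu-1}^{q^*}\le C\sum_{\mu\ge\nu}(2^{\mu/q}c_{2^\mu}^*)^{q^*}.$$

Now apply the discrete Hardy inequality. $\square$

For $q=\infty$ and $\hat c\in\ell_p$, absolute convergence is immediate.

**B. Local approximation.**

**Lemma 4.2.** *For each $t>0$, the quantities $\|e(f;V)\|_{\ell_t}$ with different $R\ge2$ are equivalent. If $f\in L_q$ and $K\ge r$, then $\|e(f;\mathcal P_K)\|_{\ell_p}\approx\|f\|_{B_p^{s,A}}$.*

*Proof.* If $R\vartheta^\nu\le1$, each window $Q(R)$ lies in a window $Q'(2)$ of level $j_Q-\nu$, and each $Q'$ is used a bounded number of times. This gives the first claim.

For the second, it suffices to pass from $K>r$ to $K-1$. Take $R=2/(1-\vartheta)$. Give each $Q$ a parent $Q'$ of level $j_Q-1$ with $x_Q\in Q'(1)$, so that $Q(R)\subset Q'(R)$. Consider the homogeneous part of degree $K-1$ of a best approximant from $\mathcal P_K$ on $Q(R)$, and let $b_Q$ be its maximum modulus on $\{|y|_{j_Q}\le1\}$. Then

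$$b_Q\le\vartheta^{K-1}b_{Q'}+C|Q'|^{-1/q}e_{Q'}(f;\mathcal P_K),\qquad b_Q\le C|Q|^{-1/q}\|f\|_q.$$

Iterate the first inequality. A cell has at most $Ca^\nu$ descendants of generation $\nu$, so (2.2) gives $\|(|Q|^{1/q}b_Q)\|_{\ell_p}\le C\|e(f;\mathcal P_K)\|_{\ell_p}$. Finally, $e_Q(f;\mathcal P_{K-1})\le C(e_Q(f;\mathcal P_K)+|Q|^{1/q}b_Q)$. $\square$

**Proposition 4.3.** (i) *We have $\|e(f;V_i)\|_{\ell_p}\le C\|f\|_{B_p^s(\mathcal L_i)}$.*

(ii) *Let $\varphi_i$ have linearly independent translates. If $f\in L_q$ and $e(f;V_i)\in\ell_p$, then $f$ has an expansion in $\mathcal L_i$ with $\|\hat c\|_{\ell_t}\le C_t\|e(f;V_i)\|_{\ell_t}$ for all $t\ge p$.*

*Proof.* (i) Let $f^{(l)}$ be the part of level $l$ in an expansion of $f$. On a window of level $j$ the space $V_{ij}$ is finite-dimensional, so it contains $\sum_{l\le j}f^{(l)}$ there. Hence

$$\sum_{j_Q=j}e_Q^p\le Ca^{jsp/n}\Big\|\sum_{l>j}f^{(l)}\Big\|_p^p,\qquad a^{lsp/n}\|f^{(l)}\|_p^p\le C\sum_{\psi\text{ of level }l}|\hat c_\psi|^p.$$

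The Hardy inequality finishes the proof.

(ii) Pairing $\sum c(k)\varphi_i(\cdot-k)$ with test functions gives a space of finitely supported functionals of $c$. By linear independence its annihilator is trivial, so it contains $c\mapsto c(0)$. (This is the local dual functional of [BR].)

Consequently there is an $R_1$ with the following property. Each generator $\psi=\varphi_i(A_i^{\tau_i(j)}G_i\cdot-k)$ of $V_{ij}$ can be given a cell $Q$ of level $j$ such that $\operatorname{supp}\psi\subset Q(R_1)$ and the coefficient of $\psi$ satisfies

$$|c_\psi(v)|\le C\Big(\frac1{|Q|}\int_{Q(R_1)}|v|^p\Big)^{1/p},\qquad v\in V_{ij}. \tag{4.2}$$

Let $v_Q\in V_{ij}$ be a best approximant to $f$ in $L_p(Q(R_1))$, and put $T_j:=\sum_\psi c_\psi(v_Q)\psi$.

Use $R=3R_1+1$ in (2.3). Let $P$ be a cell of level $j$, and let $v\in V_{ij}$ be a best approximant on $P(R)$. Apply (4.2) to $v_Q-v$ at the levels $j$ and $j+1$. This gives

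$$|T_j-v|+|T_{j+1}-v|\le C|P|^{-1/q}e_P\quad\text{on }P(R_1+1). \tag{4.3}$$

By (4.2) and (4.3), each normalized coefficient of $T_{j+1}-T_j\in V_{i,j+1}$ is at most $Ce_P$ for a neighboring cell $P$, and each $P$ is used a bounded number of times.

Also, (4.3) gives $\|f-T_j\|_p\le Ca^{-js/n}\|e\|_{\ell_p}$, and (4.2) gives $\|T_j\|_\infty\to0$ as $j\to-\infty$. Hence $f=\sum_j(T_{j+1}-T_j)$. An element of $\mathcal L_i$ occurs here for a bounded number of $j$, so this is the required expansion. $\square$

## §5. LOCAL RELATIONS BETWEEN INDEPENDENT LIBRARIES

Fix an integer $K\ge r$ such that, for each $i$, no point belongs to more than $K$ of the closed sets $k+\operatorname{supp}\varphi_i$. Any larger $K$ will do as well.

**A. Rigid configurations.**

**Lemma 5.1.** *If $w\in S_i$ is infinitely differentiable on a connected open set $O$, then it agrees on $O$ with an element of $\mathcal P_K$.*

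*Proof.* Fix $x\in O$ and $j\ge0$. The functions $w(\cdot+y)$, $y\in A_i^{-j}\mathbb Z^n$, are combinations of the $\varphi_i(A_i^j\cdot-k)$, so their germs at $x$ span a space of dimension at most $K$. These lattices increase, and their union is dense. Hence the jets $(D^\beta w(z))_\beta$, $z\in O$, span a space of dimension at most $K$. Equivalently, the derivatives of $w$ span a space of dimension at most $K$ on $O$. So $w$ is an exponential polynomial $\sum\pi_\zeta(x)e^{\zeta\cdot x}$ there.

For all large $j$, the set $O$ contains some $A_i^{-j}(k+(0,1)^n)$. The finite-dimensional space $S_i|_{(0,1)^n}$ therefore contains an exponential polynomial with the exponents $(A_i^T)^{-j}\zeta$. Only finitely many exponents can occur in such a space, so every $\zeta$ is zero. The bound on the span of the derivatives now bounds the degree. $\square$

A *configuration* $\gamma=(M,b)$ is a tuple of invertible affine maps $\gamma_ix=M_ix+b_i$, $1\le i\le m$. We call it *rigid* if the following holds for all $\rho>0$ and $w_i\in S_i$: if $\sum w_i\circ\gamma_i$ is a polynomial on $U_\rho$, then so is each $w_i\circ\gamma_i$. It suffices to check this for rational $\rho$.

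**Lemma 5.2.** *Let $\gamma^0$ be rigid, and let $R>0$. There are $C,\delta>0$ and a neighborhood of $\gamma^0$ with the following property. For $\gamma$ in this neighborhood and $w_i\in S_i$, there are $z_i\in S_i$ such that each $z_i\circ\gamma_i$ is a polynomial on $U_R$ and*

$$\sum_i\|(w_i-z_i)\circ\gamma_i\|_{L_\infty(U_R)}\le C\Big\|\sum_iw_i\circ\gamma_i-\pi\Big\|_{L_\infty(U_{2R}\setminus E)}$$

*for all $\pi\in\mathcal P_K$ and all sets $E$ with $|E|\le\delta$.*

*Proof.* Only the translates of $\varphi_i$ whose supports meet $\gamma_i^0(U_{3R})$ matter. Let $W$ be the finite-dimensional space of tuples built from them. Let $Z_\rho\subset W$ consist of the tuples for which every $w_i\circ\gamma_i^0$ is a polynomial on $U_\rho$. These spaces decrease with $\rho$, so $Z_\rho=Z_{\rho'}=:Z$ for some $R<\rho<\rho'<2R$.

For $\gamma$ near $\gamma^0$ we have $\gamma_i(U_\rho)\subset\gamma_i^0(U_{\rho'})$. Hence, for $z\in Z$, each $z_i\circ\gamma_i$ belongs to $\mathcal P_K$ on $U_\rho$. Write $W=Z\oplus W'$. It suffices to prove

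$$\|u\|\le C\Big\|\sum u_i\circ\gamma_i-\pi\Big\|_{L_\infty(U_\rho\setminus E)},\qquad u\in W',\ \pi\in\mathcal P_K,$$

for $\gamma$ near $\gamma^0$ and small $|E|$.

If this fails, there are $\gamma^\nu\to\gamma^0$, unit vectors $u^\nu\to u$ in $W'$, and $\pi_\nu\in\mathcal P_K$ such that $\sum u_i^\nu\circ\gamma_i^\nu-\pi_\nu\to0$ in measure on $U_\rho$. Now $u_i^\nu\circ\gamma_i^\nu\to u_i\circ\gamma_i^0$ in $L_1$, and $\mathcal P_K$ is closed under convergence in measure. So $\sum u_i\circ\gamma_i^0$ is a polynomial on $U_\rho$. Rigidity gives $u\in Z$, a contradiction. $\square$

**B. Almost every shift is rigid.** A relation that survives on a set of shifts of positive measure can be differentiated with respect to the shift. We show that this forces its terms to be smooth.

**Lemma 5.3.** *Let $H\subset(\mathbb R^n)^m$ be a subspace such that $h\mapsto(h_i,h_l)$ maps $H$ onto $\mathbb R^{2n}$ whenever $i\ne l$. Then, for every configuration $(M,b)$, the configuration $(M,b+h)$ is rigid for almost all $h\in H$.*

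*Proof.* We may assume $m\ge2$. Fix a rational $\rho$, a degree bound $d$, and a ball in $H$; countably many such choices suffice. Let $W$ be the finite-dimensional space of tuples $u=(w_1,\dots,w_m,\pi)$, where $\pi\in\mathcal P_d$ and $w_i$ is built from the finitely many relevant translates. Put

$$T(h)u:=\Big(\sum_iw_i(M_i\cdot+b_i+h_i)-\pi\Big)\Big|_{U_\rho}.$$

For each test function $\eta$, the functional $\langle T(h)\,\cdot,\eta\rangle$ depends smoothly on $h$. So the rank of $T(h)$ is lower semicontinuous, and almost every $h^0$ is a density point of the set $E$ on which the rank equals that of $T(h^0)$. Fix such a point, and change $b$ so that $h^0=0$. Given $u\in\ker T(0)$, we must show that each $w_i(M_i\cdot+b_i)$ is a polynomial on $U_\rho$.

*A formal identity.* Choose test functions $\eta_\nu$ such that the functionals $\langle T(0)\,\cdot,\eta_\nu\rangle$ form a basis of the annihilator of $\ker T(0)$. For small $h$, the common kernel of the $\langle T(h)\,\cdot,\eta_\nu\rangle$ depends smoothly on $h$. It contains $\ker T(h)$, and equals it for $h\in E$ by a dimension count. Hence there is a smooth $W$-valued function $u(h)$ with $u(0)=u$ and $T(h)u(h)=0$ for small $h\in E$.

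A smooth function that vanishes on a set vanishes to infinite order at the density points of that set. We apply this to $\langle T(h)u(h),\eta\rangle$ for every $\eta$. With $\ell_i(h):=M_i^{-1}h_i$, we obtain an identity of formal power series in $h\in H$ whose coefficients are distributions on $U_\rho$:

$$Y_1+\dots+Y_m=\Pi,\qquad Y_i:=e^{\ell_i(h)\cdot D}u_i. \tag{5.1}$$

The coefficients of $\Pi$ are polynomials. Those of $u_i$ are bounded functions, and the constant term of $u_i$ is $w_i(M_i\cdot+b_i)$.

*Gain of regularity.* For $\sigma\in\mathbb Z$, let $\mathcal F_\sigma$ be the space of formal series in which the coefficient of $h^\alpha$ belongs to the complex Sobolev space $W_{2,\rm loc}^{\sigma-|\alpha|}(U_\rho)$ for every $\alpha$. The operators $e^{\pm\ell_i(h)\cdot D}$ preserve $\mathcal F_\sigma$, so $Y_i\in\mathcal F_0$. Suppose that all $Y_i$ belong to $\mathcal F_\sigma$, where $\sigma\ge0$. We show that $Y_1\in\mathcal F_{\sigma+1}$; the other indices are treated alike.

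Let $\partial$ denote differentiation in $h$. A homogeneous polynomial $X(D,\partial)$ of degree $e$ maps $\mathcal F_\tau$ into $\mathcal F_{\tau-e}$ for every $\tau$. Those $X$ for which $XY_i\in\mathcal F_{\sigma-e+1}$ are the homogeneous elements of a homogeneous ideal $I_i$. For $v\in H$ put $X_{iv}:=\partial_v-\ell_i(v)\cdot D$. Since the coefficients of $u_i$ are bounded,

$$X_{iv}^{\sigma+1}Y_i=e^{\ell_i(h)\cdot D}\partial_v^{\sigma+1}u_i\in\mathcal F_0.$$

Thus $X_{iv}^{\sigma+1}\in I_i$. By (5.1), the ideal $I_1$ also contains every product $\prod_{l>1}X_{lv_l}^{\sigma+1}$ with $v_l\in H$.

Let $(\xi,\zeta)$ be a complex zero of $I_1$, where $\xi\in\mathbb C^n$ and $\zeta$ is a linear form on $H$. Then $\zeta=\ell_1(\cdot)\cdot\xi$, and also $\zeta=\ell_l(\cdot)\cdot\xi$ for some $l>1$. The map $\ell_1-\ell_l$ is onto $\mathbb R^n$, so $\xi=0$. By Hilbert's Nullstellensatz, $I_1$ contains a power $\Delta^e$ of the Laplacian in $x$. This means that $\Delta^eY_1\in\mathcal F_{\sigma+1-2e}$. Elliptic regularity, applied to each coefficient, gives $Y_1\in\mathcal F_{\sigma+1}$.

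By induction, the constant terms $w_i(M_i\cdot+b_i)$ are smooth on $U_\rho$. By Lemma 5.1 they are polynomials. $\square$

**C. Proof of Theorem 3.5.** For $\mathbf k=(k_1,\dots,k_m)\in(\mathbb Z^n)^m$, put

$$\xi_j(\mathbf k):=\sum_iL_i^T(A_i^T)^{\tau_i(j)}k_i.$$

Call $\mathbf k\ne0$ *short* if at most two of the $k_i$ are nonzero.

**Lemma 5.4.** *If the grids are pairwise independent, there is a sequence $j\to+\infty$ along which $|\xi_j(\mathbf k)|\to\infty$ for every short $\mathbf k$.*

*Proof.* Otherwise, by a diagonal argument, there are a number $R$ and a finite set of short vectors such that, for each large $j$, one of them satisfies $|\xi_j(\mathbf k)|\le R$. Color $j$ by three data: such a vector $\mathbf k$; the half of $[0,1)$ that contains the fractional part of $\kappa_ij$, for each $i$; and the residue of $j$ modulo a fixed integer greater than all $1/\kappa_i$.

By van der Waerden's theorem, every block of large integers of a suitable fixed length contains a monochromatic progression $j+\nu d$, $0\le\nu\le2n$. Along it the second differences of $\tau_i$ are integers of modulus less than 1. Hence

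$$\tau_i(j+\nu d)=\tau_i(j)+\nu d_i,\qquad 1\le d_i\le C.$$

Infinitely many of these progressions have the same $\mathbf k$ and the same $d_i$. Since the dilations are expanding, $\mathbf k$ has exactly two nonzero entries, say $k_i$ and $k_l$. Write $\xi_{j+\nu d}(\mathbf k)=u_\nu+u'_\nu$ accordingly.

In case (I), the characteristic polynomials $\chi$ of $A_i^{d_i}$ and $\chi'$ of $A_l^{d_l}$ are coprime. As polynomials in the shift of $\nu$, they annihilate $(u_\nu)$ and $(u_\nu')$, respectively. There is a polynomial of degree less than $2n$ that is congruent to 1 modulo $\chi$ and to 0 modulo $\chi'$. It expresses $u_0$ as a fixed linear combination of the bounded vectors $u_\nu+u_\nu'$. This is impossible, because $|u_0|\to\infty$ as $j\to\infty$.

If (I) fails, then (2.1) gives $\xi_j(\mathbf k)=A_l^{\tau_l(j)}(c_jL_i^Tk_i+L_l^Tk_l)$. The vector in parentheses takes finitely many values, all nonzero by (II). This again contradicts boundedness. $\square$

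Now let $v_i:=w_i\circ G_i$ be as in Theorem 3.5, and take $K$ so large that $\sum v_i\in\mathcal P_K$ on $\Omega$. If the theorem fails, there is a compact set $\Sigma\subset\Omega$ of positive measure, no point of which has a neighborhood where all $v_i$ are polynomials. Define

$$\Phi_j(x):=\big(A_i^{\tau_i(j)}G_ix\big)_{i=1}^m\in\mathbb R^{nm}/\mathbb Z^{nm},$$

and let $\mu_j$ be the image under $\Phi_j$ of Lebesgue measure on $\Sigma$.

Pass to a subsequence of the sequence in Lemma 5.4 along which $(M_{ij})_i\to M$, the measures $\mu_j$ converge weakly to a measure $\mu$, and each $\xi_j(\mathbf k)$ either is bounded or tends to infinity. The vectors $\mathbf k$ with bounded $\xi_j(\mathbf k)$ form a group $\Gamma$, which contains every integer point of its real span. Let $H:=\Gamma^\perp$.

If $h\mapsto(h_i,h_l)$ did not map $H$ onto $\mathbb R^{2n}$, the span of $\Gamma$ would contain a nonzero vector supported on the entries $i$ and $l$. This span is a rational subspace, so $\Gamma$ would contain a short vector. Lemma 5.4 excludes this. Thus Lemma 5.3 applies to $H$.

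By the Riemann–Lebesgue lemma, $\hat\mu(\mathbf k)=0$ for $\mathbf k\notin\Gamma$. So the nonzero measure $\mu$ is invariant under $H$. By Lemma 5.3, its support contains a point $b$ such that $(M,b)$ is rigid. Choose $x_j\in\Sigma$ with $\Phi_j(x_j)\to b$. Since $v_i\in V_{ij}$ for $j\ge0$, we can write

$$v_i(x_j+A^{-j}y)=w_{ij}(M_{ij}y+b_{ij}),\qquad w_{ij}\in S_i,\quad b_{ij}\to b_i.$$

For large $j$, the sum of these functions belongs to $\mathcal P_K$ on $U_2$. By Lemma 5.2 with $R=1$, each of them is a polynomial on $U_1$. This contradicts $x_j\in\Sigma$. $\square$

**D. A uniform estimate.**

**Proposition 5.5.** *Assume* (a) *and* (b), *and let $R\ge1$. There are $C,\delta>0$ with the following property. Let $Q$ be a cell of level $j$, let $v_i\in V_{ij}$, and put $v:=\sum v_i$. Then there are $\pi_i\in\mathcal P_K$, each agreeing on $Q(R)$ with an element of $V_{ij}$, such that*

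$$\sum_i\|v_i-\pi_i\|_{L_\infty(Q(R))}\le C\inf_{\pi\in\mathcal P_K}\Big(\frac1{|Q|}\int_{Q(2R)\setminus E}|v-\pi|^p\Big)^{1/p}, \tag{5.2}$$

$$\Big\|\sum_i\pi_i\Big\|_{L_\infty(Q(R))}\le C\Big(\frac1{|Q|}\int_{Q(2R)\setminus E}|v|^p\Big)^{1/p} \tag{5.3}$$

*whenever $|E|\le\delta|Q|$.*

*Proof.* We first show that every configuration $\gamma=(M,b)$ with $M\in\mathcal M$ is rigid. The grids $(A_i,\gamma_i)$ are compatible, because

$$A_i^{\tau_i(\nu)}M_{ij}A^{-\nu}=A_i^{e}M_{i,j+\nu},\qquad e\in\{0,-1\}.$$

They are also pairwise independent. Indeed, (I) does not involve the affine maps. If only (II) holds, then (2.1) shows that $M_iM_l^{-1}$ is a nonzero rational multiple of $L_iL_l^{-1}$, so (II) persists.

By Theorem 3.5 for these grids, the terms of a polynomial relation on $U_\rho$ are almost everywhere piecewise polynomial. By (b), all but one of them are polynomials, and hence so is the last. Thus $\gamma$ is rigid.

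The substitution $x=x_Q+A^{-j}y$ turns $v_i$ into $w_i(M_{ij}y+b_i)$ with $w_i\in S_i$ and $b_i\in[0,1]^n$. Cover the compact set $\mathcal M\times[0,1]^{nm}$ by finitely many neighborhoods from Lemma 5.2. This gives (5.2) with the norm of $L_\infty(Q(2R)\setminus E)$ on the right. The same version of (5.3) follows by taking $\pi=0$, since a polynomial in $\mathcal P_K$ is bounded on a ball by a constant times its supremum over any subset of half the measure.

Finally, halve $\delta$. By Chebyshev's inequality, a function exceeds a suitable multiple of its $L_p$-average only on a set of measure at most $\delta|Q|$. Adding this set to $E$ gives (5.2) and (5.3). $\square$

## §6. PROOF OF THEOREM 3.1

Let $f=f_1+\dots+f_m$, where $f_i$ is a combination of elements of $\mathcal L_i$, with $N$ terms in all. The $f_i$ may be much larger than $f$. By Proposition 5.5, their large parts are locally polynomials. We remove these polynomials by a partition of unity of Whitney type with only $O(N)$ members.

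Let $f_{ij}\in V_{ij}$ be the sum of the terms of $f_i$ of level at most $j$. Put

$$F(x):=\sup_j\Big(a^j\int_{|y-x|_j<1}|f(y)|^p\,dy\Big)^{1/p}.$$

Vitali's covering argument applies to these ellipsoids. Since $q>p$, the maximal theorem gives $\|F\|_q\le C\|f\|_q$.

**A. The splitting.** Take $\delta$ from Proposition 5.5 with $R=7$. Call a cell $Q$ *crowded* if the supports of the terms of level greater than $j_Q$ cover a part of $Q(14)$ of measure greater than $\delta|Q|$. For one term $\psi$ of level $l$,

$$\sum_{j_Q<l}\frac{|\operatorname{supp}\psi\cap Q(14)|}{|Q|}\le C\sum_{j<l}a^{j-l}\le C.$$

So there are at most $CN$ crowded cells.

If $P$ is not crowded, apply Proposition 5.5 to the functions $f_{i,j_P}$, with $E$ the covered part of $P(14)$. On $P(14)\setminus E$ their sum is $f$. We obtain polynomials $\pi_{iP}$, $1\le i\le m$. Add the index $0$ by putting

$$f_{0j}:=0,\qquad \pi_{0P}:=-\sum_{i=1}^m\pi_{iP},\qquad V_0:=V_1.$$

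Then (5.2) and (5.3) give

$$\|f_{i,j_P}-\pi_{iP}\|_{L_\infty(P(7))}\le C\inf_{P(7)}F,\qquad 0\le i\le m. \tag{6.1}$$

For crowded $P$ we put $\pi_{iP}:=0$.

Call a cell $Q$ of level $j$ *active* if $Q(1)$ meets either $P(1)$ for a crowded cell $P$ of level $j-1$, or $Q_\psi(R_0+6)$ for a term $\psi$ of level $j$. The set $\mathcal A$ of active cells has at most $CN$ elements.

Choose $0\le\eta\in C_0^\infty(U_1)$ with $\sum_k\eta(\cdot-k)=1$. Put

$$\eta_Q(x):=\eta\big(A^{j_Q}(x-x_Q)\big),\qquad \chi_j:=\sum_{Q\in\mathcal A,\ j_Q=j}\eta_Q.$$

Then $\chi_j=1$ on all the sets $P(1)$ and $Q_\psi(R_0+6)$ used to define the active cells of level $j$.

We adjoin a formal cell $*$ of level $-\infty$, with $\eta_*:=1$, $\pi_{i*}:=0$, $f_{i,-\infty}:=0$, and all windows equal to $\mathbb R^n$. For $P\in\mathcal A\cup\{*\}$, put

$$\omega_P^j:=\eta_P\prod_{j_P<l\le j}(1-\chi_l)\quad\text{if }j_P\le j,$$

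and $\omega_P^j:=0$ otherwise. For each $j$ these functions are nonnegative and their sum is 1. Define

$$g_{ij}:=f_{ij}-\sum_P\omega_P^j\pi_{iP},\qquad 0\le i\le m.$$

For large $j$ this function does not depend on $j$, and we denote it by $g_i$. The $g_i$ are bounded and compactly supported, and $f=g_0+\dots+g_m$.

**Lemma 6.1.** (i) *If $\omega_P^j(z)\ne0$ and $j_P\le l\le j$, then $f_{il}=f_{i,j_P}$ on $\{y:|y-z|_l<6\}$.*

(ii) *If $\chi_{j+1}(z)\ne1$, then no cell $P$ with $\omega_P^j(z)\ne0$ is crowded, and $|g_{ij}(z)|\le CF(z)$. In particular, $|g_i|\le CF$.*

(iii) *The differentials of order at most $r$ of the $\ell_1$-valued function $\omega^j:=(\omega_P^j)_P$, measured in the norm $|\cdot|_j$, are bounded by a constant.*

*Proof.* (i) If a term of level $l'\in(j_P,l]$ had such a point $y$ in its support, then $\chi_{l'}(z)=1$, and $\omega_P^j(z)$ would vanish.

(ii) If $P$ is crowded and $\eta_P(z)\ne0$, then $\chi_{j_P+1}(z)=1$. This gives the first claim. By (i), $g_{ij}(z)=\sum_P\omega_P^j(z)(f_{i,j_P}-\pi_{iP})(z)$, and (6.1) applies.

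(iii) We have $\omega^j=(1-\chi_j)\omega^{j-1}+(\eta_P)_{P\in\mathcal A,\,j_P=j}$. Let $d_\nu(j)$ be the supremum of the norm of the $\nu$th differential of $\omega^j$. Then $d_0=1$, and the Leibniz rule gives

$$d_\nu(j)\le\vartheta^\nu d_\nu(j-1)+C\sum_{\nu'<\nu}d_{\nu'}(j-1),\qquad \nu\ge1.$$

For $\nu\ge1$ and all sufficiently negative $j$ we have $d_\nu(j)=0$. The claim follows by induction on $\nu$. $\square$

**B. The local errors.** Fix $0\le i\le m$ and $p\le t<q$. By Proposition 4.3(ii), it remains to prove that

$$\sum_Qe_Q(g_i;V_i)^t\le CN^{1-t/q}\|f\|_q^t. \tag{6.2}$$

Put $J_Q:=|Q|^{t/q-1}\int_{Q(2)}F^t$. Hölder's inequality and (4.1) with $1/u=1-t/q$ give

$$\sum_{Q\in\Lambda}J_Q\le C(\#\Lambda)^{1-t/q}\|f\|_q^t. \tag{6.3}$$

First consider the cells $Q$ for which $\chi_{j_Q+1}$ does not vanish identically on $Q(2)$. There are at most $CN$ of them. Since $|g_i|\le CF$, each satisfies $e_Q(g_i;V_i)^t\le CJ_Q$, and (6.3) bounds their contribution.

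From now on $Q$ is one of the remaining cells, and $j:=j_Q$. We have

$$e_Q(g_i;V_i)^t\le C|Q|^{t/q-1}\int_{Q(2)}|g_i-g_{ij}|^t+Ce_Q(g_{ij};V_i)^t. \tag{6.4}$$

On $Q(2)$ the function $g_i-g_{ij}$ is bounded by $CF$, by Lemma 6.1(ii). It vanishes outside the sets $P(1)$ with $P\in\mathcal A$ and $j_P>j$. So the first terms on the right of (6.4) have sum at most

$$C\sum_{P\in\mathcal A}\ \sum_{j<j_P}a^{j(1-t/q)}\int_{P(1)}F^t\le C\sum_{P\in\mathcal A}J_P.$$

We turn to the second terms. If all $\chi_l$ with $l\le j$ vanish on $Q(2)$, then so does $g_{ij}$. Otherwise, let $l\le j$ be the largest level at which $\chi_l$ does not vanish identically on $Q(2)$. Choose an active cell $P_0$ of level $l$ such that $\eta_{P_0}$ does not vanish identically there. Then $Q(2)\subset P_0(5)$, and $\omega^j=\omega^l$ on $Q(2)$. Put $\beta:=\inf_{P_0(1)}F$.

Let $P$ be any cell with $\omega_P^j(z)\ne0$ for some $z\in Q(2)$; the cell $P_0$ is one of these. By Lemma 6.1(ii), $P$ is not crowded. Every $y\in P_0(1)$ satisfies $|y-z|_l<6$. Hence $P_0(1)\subset P(7)$, and $f_{il}=f_{i,j_P}$ on $P_0(1)$ by Lemma 6.1(i). Applying (6.1) to $P$ and $P_0$, we get

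$$|\pi_{iP_0}-\pi_{iP}|\le C\beta\quad\text{on }P_0(1).$$

This difference belongs to $\mathcal P_K$. So all its differentials, measured in $|\cdot|_l$, are at most $C\beta$ on $P_0(5)$.

On $Q(2)$ we write

$$g_{ij}=(f_{ij}-\pi_{iP_0})+\sum_P\omega_P^l\,(\pi_{iP_0}-\pi_{iP}).$$

For $i\ge1$, the first summand agrees there with an element of $V_{ij}$. For $i=0$, it is a polynomial bounded by $C\beta$ on $P_0(7)$. In both cases Lemma 6.1(iii) shows that, on $Q(2)$, the function $g_{ij}$ is an element of $V_{ij}$ plus a smooth function whose $r$th differential is at most $C\beta$ in the norm $|\cdot|_l$.

In this norm $Q(2)$ has radius at most $2\vartheta^{j-l}$. Since $\mathcal P_r\subset V_{ij}$ by (c), Taylor's formula gives

$$e_Q(g_{ij};V_i)\le C|Q|^{1/q}\vartheta^{r(j-l)}\beta.$$

A given $P_0$ arises from at most $Ca^{j-l}$ cells of level $j$. By (2.2), the total contribution of all the cells that lead to $P_0$ is at most

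$$C|P_0|^{t/q}\beta^t\sum_{\nu\ge0}\big(a^{1/t-1/q}\vartheta^r\big)^{t\nu}\le CJ_{P_0}.$$

Thus both parts of (6.4) have sum at most $C\sum_{P\in\mathcal A}J_P$. Now (6.3) gives (6.2), and Theorem 3.1 is proved. $\square$

## §7. PROOFS OF THE REMAINING RESULTS

**A. Corollary 3.2.** Let $f\in\mathcal N_q^{s\theta}(\mathcal L)$. Telescoping nearly best approximants, we write $f=\sum_{\nu\ge0}h_\nu$ with $h_\nu\in\mathcal L(2^{\nu+2})$. The numbers $\beta_\nu:=2^{\nu s/n}\|h_\nu\|_q$ satisfy $\|\beta\|_{\ell_\theta}\le C\|f\|_{\mathcal N_q^{s\theta}(\mathcal L)}$.

Choose $p_0<p<p_1<q$, with $p_0$ so close to $p$ that $r$ does not change. Theorem 3.1 for $p_0$ gives expansions of the $h_\nu$ with

$$\|\hat c^{\,\nu}\|_{\ell_t}\le C2^{\nu(1/t-1/p)}\beta_\nu,\qquad t=p_0,\,p_1.$$

The series $\hat c:=\sum\hat c^{\,\nu}$ converges in $\ell_{p_1}$, so by Proposition 4.1 it gives an expansion of $f$. Its decreasing rearrangement satisfies, for some $\varepsilon>0$,

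$$c^*_{2^{\mu+1}}\le2^{-\mu/p_0}\Big\|\sum_{\nu\le\mu}\hat c^{\,\nu}\Big\|_{\ell_{p_0}}+2^{-\mu/p_1}\Big\|\sum_{\nu>\mu}\hat c^{\,\nu}\Big\|_{\ell_{p_1}}\le C2^{-\mu/p}\sup_\nu2^{-\varepsilon|\mu-\nu|}\beta_\nu.$$

Also $c_1^*\le\|\hat c\|_{\ell_{p_1}}\le C\sup\beta_\nu$. Hence $\|\hat c\|_{\ell_{p\theta}}\le C\|\beta\|_{\ell_\theta}$.

Split this expansion according to the libraries, and apply Proposition 4.1 to each part. This gives $f\in\sum\mathcal N_q^{s\theta}(\mathcal L_i)$. That sum is clearly contained in $\mathcal N_q^{s\theta}(\mathcal L)$. $\square$

**B. Corollary 3.3.** Sufficiency follows by keeping the largest coefficients. For necessity, note that each wavelet is a combination of a bounded number of elements of $\mathcal L_i$. So Corollary 3.2 gives $f=\sum f_i$, where $f_i$ has an expansion in $\mathcal L_i$ with $\hat c\in\ell_{p\theta}$.

Put $b:=|\det A_i|$. A normalized scaling function expands in wavelets that are $\nu\ge1$ generations coarser. For each $\nu$ it has $O(1)$ nonzero coefficients, of size $O(b^{-\nu/2})$, and each wavelet arises from $O(b^\nu)$ scaling functions. The corresponding matrix has norm $O(b^{-\nu/2+\nu\max(0,1-1/t)})$ on $\ell_t$. So the sum of these matrices is bounded on $\ell_t$ for all $0<t<2$. By interpolation it is bounded on $\ell_{p\theta}$. $\square$

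**C. Theorem 3.4.** For a cell $Q$ of level $j$, take best approximants $v_i\in V_{ij}$ to $f_i$ and $\pi\in\mathcal P_K$ to $h$ in $L_p(Q(4))$. Then $\sum v_i-\pi=\sum(v_i-f_i)+(h-\pi)$. Inequality (5.2) with $R=2$ and $E=\emptyset$ gives

$$e_Q(f_i;\mathcal P_K)\le C\Big(e_Q(h;\mathcal P_K)+\sum_le_Q(f_l;V_l)\Big),$$

where the errors on the right use the window $Q(4)$. Lemma 4.2 and Proposition 4.3(i) now give (3.2).

Taking $f_i=-f_l$ and the other components zero, we get $B_p^s(\mathcal L_i)\cap B_p^s(\mathcal L_l)\subset B_p^{s,A}$. Under (c) we have $e_Q(f;V_i)\le e_Q(f;\mathcal P_r)$, so Proposition 4.3(ii) gives the reverse inclusion. $\square$

## §8. CONCLUDING REMARKS

**A. Assumption (b) cannot be omitted.** Let $\varphi_1=\varphi_2=\mathbf 1_{[0,1)^2}$, $A_1=2I$, $A_2=3I$, and let the $G_i$ be the identity. Take $q=2$ and $1<p<2$. Then (a) and (c) hold.

Let $f\in\mathcal L(2)$ be the difference of the indicators of $[0,2^{-j})^2$ and $[0,3^{-l})^2$, where $2^j/3^l\to1$. After rescaling, $|f|$ is the indicator of an L-shaped strip of length about 2 and width $\varepsilon\to0$.

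Consider the inner products of $f$ with the normalized indicators of the grid squares of side $u$:

- for $u\le\varepsilon$, there are $O(\varepsilon/u^2)$ nonzero ones, of size $O(u)$;
- for $\varepsilon\le u\le1$, there are $O(1/u)$, of size $O(\varepsilon)$;
- for $u\ge1$, there are $O(1)$, of size $O(\varepsilon/u)$.

Their norm in $\ell_{p'}$, where $p'$ is the conjugate exponent, is therefore $O(\varepsilon^{1/p})$. Hence $\|f\|_2^2\le C\varepsilon^{1/p}\|f\|_{B_p^s(\mathcal L)}$. It follows that $\|f\|_{B_p^s(\mathcal L)}/\|f\|_2\ge c\,\varepsilon^{1/2-1/p}\to\infty$, so (1.1) fails for $N=2$.

**B. One library need not give a Besov space.** Let $\varphi$ be the Daubechies function with the four mask coefficients $c_0,c_3=(1\pm\sqrt3)/4$ and $c_1,c_2=(3\pm\sqrt3)/4$. On $(0,1)$ it is not a polynomial, and $\varphi(x+1)+2\varphi(x)$ is linear there. Modulo linear functions, the refinement equation therefore gives $\varphi(x/2)\equiv c_0\varphi(x)$ and $\varphi((x+1)/2)\equiv c_3\varphi(x)$. Summing over the dyadic intervals $I\subset(0,1)$ of length $2^{-j}$, we obtain

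$$\sum_I\inf_{\pi\in\mathcal P_2}\int_I|\varphi-\pi|^p=C_p2^{-j}\big(|c_0|^p+|c_3|^p\big)^j,\qquad C_p>0. \tag{8.1}$$

Since $|c_0c_3|=1/8$, this is at least $C_p2^{-3jp/2}$. So $\varphi\notin\dot B_{pp}^s$ for $3/2\le s<2$, although $\varphi$ is stable and satisfies (c). Thus the identity conjectured in [Br, §2D] needs a smoothness assumption on $\varphi$. Theorem 3.4 needs none.

**C. Independence cannot be omitted.** Let $\mathcal L_1$ be the dyadic library of the same $\varphi$, and let $\mathcal L_2$ be its translate by a number $y$ such that the fractional parts of $2^jy$ are dense in $[0,1]$. Take $q=2$ and $0<s<1/2$. The function $\varphi$ is Hölder continuous of an order greater than $1/2$ [Da, Chapter 7]. So $B_p^s(\mathcal L)\subset\dot B_{pp}^s$, by the atomic description of Besov spaces.

Up to an affine change of variable, $f_\varepsilon:=\varphi(\cdot+\varepsilon)-\varphi$ belongs to $\mathcal L(2)$ for a sequence $\varepsilon\to0$. The Hölder condition shows that its coefficients in a smooth orthonormal wavelet basis are uniformly $O(\varepsilon)$. Hence

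$$\|f_\varepsilon\|_2^2\le C\varepsilon^{2-p}\|f_\varepsilon\|_{\dot B_{pp}^s}^p.$$

Inequality (1.1) would then give $\|f_\varepsilon\|_2\le C\varepsilon$, so that $\varphi\in W_2^1$. The left side of (8.1) with exponent 2 would be $o(4^{-j})$. This contradicts $c_0^2+c_3^2=1/2$.

## §9. SPLINE-FREE REFINABLE FUNCTIONS

**A. The univariate dyadic case.** For related results on local smoothness and local linear independence, see [HS].

**Proposition 9.1.** *Let $n=1$, and let $\varphi$ be refinable with dilation 2 and have linearly independent translates. Then $\varphi$ is either a spline with integer knots or spline-free.*

*Proof.* After an integer shift, $\varphi=\sum_{k=0}^dc_k\varphi(2\cdot-k)$ with $c_0c_d\ne0$, and $\operatorname{supp}\varphi\subset[0,d]$. The polynomial $\sum c_kz^k$ has no pair of roots $z,-z$, since otherwise $\sum_kz^{-2k}\varphi(\cdot-k)=0$.

On $(0,1)$ the column $\Phi(x):=(\varphi(x+k))_{k=0}^{d-1}$ satisfies

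$$\Phi\Big(\frac{x+\epsilon}2\Big)=T_\epsilon\Phi(x),\qquad T_\epsilon:=(c_{2k-l+\epsilon})_{k,l=0}^{d-1},\quad\epsilon=0,1.$$

Up to sign, $\det T_0$ and $\det T_1$ are $c_0$ and $c_d$ times the resultant of $\sum c_{2k}z^k$ and $\sum c_{2k+1}z^k$. So both matrices are invertible.

Let $Y$ be the space of rows $y$ for which $y\Phi$ is a polynomial. Then $YT_\epsilon\subset Y$, and hence $YT_\epsilon=Y$. Consequently, an element of $S(\varphi)$ that is a polynomial on a subinterval of $(k,k+1)$ is a polynomial on all of $(k,k+1)$.

Suppose that $\varphi$ is not spline-free. Then some $w\in S(\varphi)$ is given by two different polynomials from $\mathcal P_K$ on $(-1,0)$ and $(0,1)$. For large $j$, take the $K$th forward difference with step 1 of $w(2^{-j}\cdot)$. This element of $S(\varphi)$ is a nonzero spline on $[-K,0]$, and it vanishes on long intervals on both sides. By the local dual functional of §4, its coefficients vanish on long stretches on both sides.

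Truncating the coefficients there, we find a nontrivial finite combination of translates of $\varphi$ that is a spline with integer knots. Solving this relation from left to right shows that $\varphi$ is such a spline. $\square$

The Daubechies functions have orthonormal, and hence linearly independent, translates. Those of order at least two are not splines [Da], so they are spline-free.

**B. Tensor products.**

**Proposition 9.2.** *A tensor product $\varphi$ of univariate spline-free refinable functions is spline-free.*

*Proof.* Let $w\in S(\varphi)$ be almost everywhere piecewise polynomial on an open cube with edges parallel to the axes. On almost every line parallel to an axis, the restriction of $w$ belongs to the corresponding univariate space and is almost everywhere piecewise polynomial inside the cube. So it is a polynomial there, of degree less than $K$ by Lemma 5.1. Thus $D_\nu^Kw=0$ on the cube for every $\nu$, and $w$ is a polynomial on the cube. The case of a connected open set follows by covering it with cubes. $\square$
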